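# Stochastic Heavy Ball under Anisotropic Gradient Noise: Beyond Quadratic Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the covariance of the gradient noise is at most $\sigma^2$ times the Hessian. On a $d$-dimensional quadratic, $T$ steps of stochastic heavy ball with batch size $M$ then have variance term $\tilde O(d\sigma^2/(MT))$. For general smooth strongly convex objectives, the known guarantee is worse by the condition number $\kappa$. We show that this factor can be removed. A heavy-ball method with randomized step sizes has leading variance term $\tilde O(d^{3/2}\sigma^2/(MT))$ on every such objective, using $O(d)$ memory and no bound on how fast the Hessian varies. It also attains a $\tilde O(1/T)$ rate without strong convexity. An accelerated variant has leading term $\tilde O(\kappa^{2/3}d\sigma^2/(MT))$.

Some loss is unavoidable. In high dimension, every algorithm misses the quadratic rate by a factor $\Omega(\kappa^{1/6})$. If the noise condition is imposed only on a sublevel set, which is all that our upper bounds require, the factor is $\tilde\Omega(\min\{\kappa^{1/2},d^{1/3}\})$.

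## 1 Introduction

Gradient noise in learning problems tends to be large where the objective is curved and small where it is flat. The anisotropic gradient noise condition expresses this as
$$\mathrm{Cov}\big(\nabla f(w,\xi)\big)\preceq\sigma^2\nabla^2f(w).$$
Pan, Liu, Wang and Zhang (2024) studied stochastic heavy ball (SHB) with step decay under this condition. For quadratic $f$ they proved
$$\mathbb E[f(w_T)-f_*]\le(f(w_0)-f_*)\,e^{-\tilde\Omega(T/\sqrt\kappa)}+\tilde O\Big(\frac{d\sigma^2}{MT}\Big).\tag{1.1}$$
The second term is the statistical minimax rate up to logarithms, and it does not depend on the conditioning.

The condition is meant to describe non-quadratic problems, and it holds exactly for some of them. When an exponential family is fitted using samples from the model, the noise covariance equals the Hessian at every $w$. However, the proof of (1.1) diagonalizes one fixed Hessian. For a varying Hessian, the general theory uses only the trace of the covariance and gives the variance term $O(\kappa d\sigma^2/(MT))$. This leaves two questions.

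*Can any algorithm achieve (1.1) on all smooth strongly convex objectives? If not, must the variance term grow with the condition number?*

We show that the answer to both is no.

### 1.1 Our Contributions

1. We prove that (1.1) does not extend beyond quadratics for any algorithm, even if the noise is Gaussian and satisfies the condition everywhere (Theorem 1).
2. We give a heavy-ball method whose leading variance term is $\tilde O(d^{3/2}\sigma^2/(MT))$ for every smooth strongly convex objective (Theorem 2). For objectives that are only convex, it improves the rate from $1/\sqrt T$ to $1/T$ (Corollary 3).
3. We bound the optimal variance term from both sides. Write it as $\Gamma\cdot d\sigma^2/(MT)$ in the noise-dominated regime. The general theory gives $1\lesssim\Gamma\lesssim\kappa$. Under the assumptions of Section 3.1, Theorems 2, 4 and 5 give, up to logarithms,
$$\min\{\kappa^{1/2},d^{1/3}\}\ \lesssim\ \Gamma\ \lesssim\ \min\{\kappa^{2/3},d^{1/2}\}.$$

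## 2 Related Work

**Anisotropic noise + quadratic objectives:** The rate $d\sigma^2/T$ is attained with averaging (Bach and Moulines, 2013), with acceleration (Dieuleveut et al., 2017; Jain et al., 2018), and up to logarithms with step decay (Ge et al., 2019; Pan et al., 2024). Dang et al. (2024) observed that even for least squares a uniform noise bound holds only on bounded sets. We therefore impose it on a sublevel set.

**SGD + general objectives:** Multistage accelerated methods are optimal given a bound on the trace of the covariance (Ghadimi and Lan, 2013; Aybat et al., 2019). They give the factor $\kappa$ quoted above. For a fixed regular objective, averaging recovers $d\sigma^2/T$ asymptotically (Polyak and Juditsky, 1992). Finite-time versions need more structure, such as a regular Hessian, regular sample losses or a generalized linear model (Frostig et al., 2015; Jiang and Pananjady, 2026; Chen et al., 2026).

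Exp-concavity and Bernstein conditions also give rates of order $d/T$ (Hazan et al., 2007; van Erven and Koolen, 2016). They compare the noise at $w$ with the growth of $f$ between $w$ and the minimizer. The anisotropic condition compares it only with the curvature at $w$, which may disappear a short distance away.

**HB + general objectives:** With exact gradients, constant-parameter heavy ball does not accelerate (Goujaud et al., 2023), while randomized schedules give partial acceleration (He and Zhang, 2026). With noise, Dang et al. (2024) obtain a variance term of order $1/T$ whose constant is polynomial in $\kappa$.

**Momentum + sampling:** Our upper bounds borrow from sampling.

- Exact stationarity under stochastic gradients is a known feature of piecewise deterministic samplers (Bouchard-Côté et al., 2018; Bierkens et al., 2019). Our process is closest to the velocity-jump processes of Monmarché et al. (2023).
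- Offsetting gradient noise by friction appears in Chen et al. (2014), and exponential step lengths in Zhang and Cutkosky (2024).
- Our mixing proof uses the test function of $L^2$ hypocoercivity (Dolbeault et al., 2015; Lu and Wang, 2022).
- The outer loop is Gaussian cooling (Cousins and Vempala, 2018), used for optimization as in Kalai and Vempala (2006).

The new ingredient is a mixing bound in which Bochner's identity absorbs anisotropic noise with no condition number. Our lower bounds adapt the chains of Nemirovski (1994) and Nesterov (2003), the flat regions of Woodworth and Srebro (2016), and the wall function of Bubeck et al. (2019).

## 3 Main Theory

### 3.1 Problem Setup

Let $f:\mathbb R^d\to\mathbb R$ be twice continuously differentiable, with
$$\mu I\preceq\nabla^2f(w)\preceq LI,\qquad\kappa=L/\mu,\qquad f_*=\min f.$$
We are given $w_0$ and $\Delta\ge f(w_0)-f_*$. Put $\mathcal S=\{w:f(w)-f_*\le A\Delta\}$, where $A$ is a sufficiently large absolute constant. The value $A=2$ suffices for Theorem 2.

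Each iteration queries one point $w$ and receives a minibatch gradient $\nabla f(w)+n$, computed from a fresh independent sample $\xi$. The law of $n$ may depend on $w$.

**Assumption 1** (Unbiased gradient noise). $\mathbb E[n]=0$.

**Assumption 2** (Anisotropic gradient noise). $\mathbb E[nn^\top]\preceq\frac{\sigma^2}{M}\nabla^2f(w)$ for $w\in\mathcal S$.

**Assumption 3** (Light tails). $\mathbb E\exp(M\|n\|^2/S^2)\le e$ for $w\in\mathcal S$.

The scale $S$ enters only lower-order terms of Theorems 2 and 4. For Gaussian noise one can take $S^2=O(dL\sigma^2)$. Algorithms know all these parameters. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithms of the parameters.

### 3.2 Failure of the Quadratic Rate

**Theorem 1.** *Let $\kappa\ge C$, $T\ge\kappa$, $d\ge T^3$ and $\sigma>0$. For every randomized algorithm making $T$ queries, there are an objective with condition number at most $\kappa$ and Gaussian noise satisfying Assumptions 1–3 on all of $\mathbb R^d$ such that, with probability at least $3/4$, the output $w_T$ satisfies*
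$$f(w_T)-f_*\ \ge\ \frac{f(w_0)-f_*}2\ \ge\ c\,\kappa^{1/6}\,\frac{d\sigma^2}{MT}.$$

The proof is in Appendix A. Since $T$ may be arbitrarily large compared with $\kappa$, the first term of (1.1) cannot account for this error. The proof of (1.1) needs only uncorrelated noise, so it applies to quadratics with this kind of oracle. Theorem 1 therefore separates quadratic from general objectives.

### 3.3 Removing the Condition Number with Stochastic Heavy Ball

Fix an anchor $a\in\mathbb R^d$, a regularization weight $\lambda>0$, a temperature $\theta>0$ and an integer $\ell\ge1$. Set
$$\frac1\eta=\ell^2\Big(8d(L+\lambda)+\frac{2S^2}{M\theta}\Big),\qquad\frac1q=200\Big(\frac{\sigma^2}{M\theta}\cdot\frac L{L+\lambda}+4d\Big)+\frac{10}{\sqrt{\eta(\mu+\lambda)}}.\tag{3.1}$$

**Algorithm 1** (One epoch, started at $w$).

1. Draw the momentum $v\sim N(0,\eta\theta I)$.
2. Draw $\tau$ exponential with rate $1+q$, and set $w\leftarrow w-\tau v$.
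3. With probability $q/(1+q)$, return $w$.
4. Let $g$ be a minibatch gradient at $w$ plus $\lambda(w-a)$. Draw $E$ exponential with rate $1$, and let $\zeta>0$ solve
$$\int_0^\zeta\Big(1+\frac{\langle g,\,v+z\eta g\rangle}{\theta}\Big)_+dz=E.$$
5. Set $v\leftarrow v+\zeta\eta g$ and go to step 2.

Step 4 has the closed form $\zeta=\big(\sqrt{b_+^2+2\alpha E}-b\big)/\alpha$, where $b=1+\langle g,v\rangle/\theta$ and $\alpha=\eta\|g\|^2/\theta$. If $g=0$ then $\zeta=E$. An iteration therefore takes $O(d)$ time and memory. The effect of the rule is to give a gradient slightly more weight when it opposes the current motion.

**Algorithm 2** (Multistage SHB). Start at $w=w_0$. For stages $k=0,\dots,N-1$:

1. Set $a=w$, $\theta=2^{-k}\Delta/(100d\ell)$ and $\lambda=Le^\ell$. Draw $w\sim N(a,(\theta/\lambda)I)$.
2. While $\lambda>\mu/4$, run one *phase*: divide $\lambda$ by $1+(101d\ell)^{-1/2}$, then run $5\ell$ epochs.

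Return the last iterate.

**Theorem 2.** *Let $0<\epsilon<\Delta$ and $0<\delta<1$. Choose*
$$N=\Big\lceil\log_2\frac\Delta\epsilon\Big\rceil,\qquad\ell=\Big\lceil C\ln\Big(\frac{Nd\kappa}\delta\Big(2+\frac{\sigma^2}{M\epsilon}+\frac{S^2}{M\mu\epsilon}\Big)\Big)\Big\rceil.$$
*Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 2 returns $w$ with $f(w)-f_*\le\epsilon$ after*
$$T=O\Big(\ell^4\Big[\frac{d^{3/2}\sigma^2}{M\epsilon}+\frac{dS}{\sqrt{M\mu\epsilon}}+N\big(d^{3/2}+d\sqrt\kappa\big)\Big]\Big)$$
*iterations.*

Solving for $\epsilon$ gives the counterpart of (1.1):
$$f(w_T)-f_*\le2\Delta\exp\Big(-\tilde\Omega\Big(\frac T{d^{3/2}+d\sqrt\kappa}\Big)\Big)+\tilde O\Big(\frac{d^2S^2}{\mu MT^2}\Big)+\tilde O\Big(\frac{d^{3/2}\sigma^2}{MT}\Big).$$

**Corollary 3.** *Suppose only that $0\preceq\nabla^2f\preceq LI$, that a minimizer lies within distance $R$ of $w_0$, and that Assumptions 1–3 hold on $\mathbb R^d$. Then accuracy $\epsilon$ is reached with high probability after*
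$$\tilde O\Big(\frac{d^{3/2}\sigma^2}{M\epsilon}+\frac{dSR}{\sqrt M\,\epsilon}+d\sqrt{\frac{LR^2}\epsilon}+d^{3/2}\Big)$$
*iterations.*

*Proof.* Apply Theorem 2 with accuracy $\epsilon/2$ to $f+\frac\epsilon{2R^2}\|\cdot-w_0\|^2$. The added term only increases the Hessian, so Assumption 2 still holds. ∎

The proof of Theorem 2, in Appendix B, has three steps.

- The rule for $\zeta$ makes an epoch preserve the Gibbs distribution of the regularized objective, up to negligible error, whatever the noise covariance is. This distribution has excess risk $O(d\theta)$.
- The noise enters the mixing time only through $\mathbb E[\nabla\phi^\top\nabla^2f\,\nabla\phi]$ for a test function $\phi$. Bochner's identity bounds this quantity without comparing Hessians at different points. The noise therefore costs $O(\sigma^2/(M\theta))$ iterations per epoch.
- A stage needs $\tilde O(\sqrt d)$ phases, each starting close to its own equilibrium.

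### 3.4 Acceleration of the Variance Term

Theorem 2 improves on the factor $\kappa$ when $\kappa\gg\sqrt d$. Combining its epochs with Nesterov's method gives an improvement in every dimension.

**Theorem 4.** *Under Assumptions 1–3, there is an algorithm with $O(d)$ memory that, with probability at least $3/4$, reaches accuracy $\epsilon$ after*
$$\tilde O\Big(\kappa^{2/3}\Big[\frac{d\sigma^2}{M\epsilon}+\frac{d^{3/2}S}{\sqrt{M\mu\epsilon}}+d^2+d^{3/2}\sqrt\kappa\Big]\Big)$$
*iterations.*

The proof is in Appendix C.

### 3.5 Limits on Further Improvement

Theorem 1 concerns $T\ll d$. The next bound applies when $T\gg d$, so that an algorithm has enough samples to learn the noise covariance.

**Theorem 5.** *Let $\sigma^2/M\ge\Delta$ and $\ell=\ln(d\sigma^2/(M\Delta))$. Suppose that $\Gamma_0:=\min\{\sqrt\kappa,(d/\ell^4)^{1/3}\}\ge C$. For every randomized algorithm making*
$$T\le\frac{c\,\Gamma_0}{\ln^6\Gamma_0}\cdot\frac{d\sigma^2}{M\Delta}$$
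*queries, there is an instance with Gaussian noise, satisfying Assumptions 1–3 with $S^2=dL\sigma^2$, on which $f(w_T)-f_*>\Delta/4$ with probability at least $3/4$.*

The proof is in Appendix D. Unlike Theorem 1, it uses the freedom to have large noise outside $\mathcal S$. For $\kappa\ge d^{2/3}$ and $\sigma^2/M\ge\kappa\Delta$, it shows that the cost of reaching $\epsilon=\Delta/4$ in Theorem 2 is optimal within a factor $\tilde O(d^{1/6})$.

## 4 Conclusion

Anisotropic gradient noise yields a leading variance term free of the condition number on all smooth strongly convex objectives. It does not yield the quadratic rate.

We have not determined the exact exponents. The exponent of $d$ lies between $4/3$ and $3/2$, and that of $\kappa$ between $1/2$ and $2/3$. Our bias term also depends polynomially on $d$, so (1.1) remains the better bound for quadratics. Finally, our step sizes depend on the gradients, and we do not know whether a predetermined schedule can achieve Theorem 2.

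## A Proof for Section 3.2: Failure of the Quadratic Rate

The standard facts (F1)–(F6) are collected in Appendix E. In particular, (F6) defines the smoothed Huber function $\psi_\rho$.

Multiplying $f$ and its oracle by a constant multiplies $\sigma^2$ by the same constant. We may therefore take $M=1$ and choose $\sigma$ ourselves. In both lower bounds the start is $w_0=0$ and the instance is random. Averaging then gives a fixed instance.

### A.1 The Instance

Let $K=\lfloor c\sqrt\kappa\rfloor$, and let $v_1,\dots,v_K$ be uniformly random orthonormal vectors. For $x\in\mathbb R^d$ write $y_j=\langle v_j,x\rangle$, and let $R$ be the distance from $x$ to their span. Put
$$h=K^{2/3},\qquad\rho_1=\frac{K^{-3/2}}{40},\qquad\rho_2=\frac{hK^{-3/2}}{160},\qquad u_0=\sqrt{1+K^2R^2}.$$
For large $K$ we have $\rho_1\le\rho_2$ and $K\rho_2^2\le1/8$. For $k=1,2$ define
$$W_k(x)=\min_{u>0}\Big\{\frac{u_0^2}{2u}+\frac u2+u\sum_j\psi_{\rho_k}\Big(\frac{Ky_j}u\Big)\Big\}.$$
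The expression in braces is jointly convex and $C^2$ in $(x,u)$, with positive second derivative in $u$. Hence $W_k$ is convex and $C^2$. By (F6), its minimizer $u_k$ satisfies $1-4K\rho_k^2\le u_0^2/u_k^2\le1$, so $u_0\le u_k\le2u_0$. It follows that
$$u_0\le W_1\le W_2,\qquad W_k\le u_0+2\rho_kK\|y\|_1,\qquad\|\nabla W_k\|\le2K,\qquad\nabla^2W_k\preceq K^2I.$$
Moreover,
$$\nabla W_k=\frac{K^2}{u_k}x-\sum_je_{kj}v_j,\qquad|e_{kj}|\le\frac{K^2|y_j|}{u_k},\qquad e_{kj}=0\ \text{ if }|y_j|\le\rho_kR.\tag{A.1}$$

Let $\mathrm{smax}_\gamma(t)=\mathbb E\max_j(t_j+\gamma Z_j)$, where the $Z_j$ are independent with a fixed smooth density supported in $[0,1]$. This function is smooth, convex and nondecreasing, and it lies between $\max t_j$ and $\max t_j+\gamma$. Its gradient is a probability vector supported on entries within $\gamma$ of the maximum. Its Hessian has zero row sums, nonpositive off-diagonal entries and diagonal entries $O(1/\gamma)$, so its norm is $O(1/\gamma)$. Define
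$$G(x)=\mathrm{smax}_{1/(4K)}\big(20-j/K-\sqrt K\,y_j\big)_{j\le K},$$
$$f(x)=\mathrm{smax}_1\big(G+W_1,\ 3G-60,\ 3W_1,\ 4W_2-h\big)+\frac{\|x\|^2}{400}.$$
Then $f$ is $C^2$ with condition number $O(K^2)\le\kappa$. We have $f\ge3$ and $f(0)\le22$. Evaluating at $20K^{-1/2}\sum_jv_j$ gives $f_*\le8$.

The gradient has the form $\nabla f=\lambda x+\sum_js_jv_j$, where $\lambda>0$ and the $s_j$ are $C^1$ functions of $(y,R^2)$. Every vector orthogonal to $x,v_1,\dots,v_K$ is therefore an eigenvector of $\nabla^2f(x)$ with eigenvalue $\lambda$. Let the noise be centered Gaussian with covariance $\sigma^2\lambda$ times the projection onto these vectors. Assumptions 1–3 then hold everywhere.

Call $x$ *$i$-typical* if $|y_i|\le\rho_2R$ and $|y_j|\le\rho_1R$ for all $j>i$.

**Lemma 1 (Typical points carry little signal).** *If $x$ is $i$-typical, then $f(x)\ge19$, $s_j=0$ for $j>i$, and $s_i^2\le100\lambda/K$.*

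*Proof.* For $j\ge i$ we have $\sqrt K|y_j|\le u_0/(160K)$. Hence $f\ge G+W_1\ge19$. Let $p_1,\dots,p_4$ be the weights of the outer smax.

- If $p_1>0$, then $2W_1-1\le G\le(W_1+61)/2$, so $u_0\le21$. Each entry $j>i$ of $G$ is then more than $1/(2K)$ below entry $i$, and has weight zero.
- If $p_2>0$, then $G\ge(59+u_0)/2$. All entries $j\ge i$ of $G$ have weight zero.
- If $p_3>0$, then $3W_1\ge4W_1-h-1$, so $u_0\le h+1$.

Together with (A.1), this gives $s_j=0$ for $j>i$. With $\omega=p_1+3p_3$, it also gives $\lambda\ge\omega K^2/u_1$ and $|s_i|\le p_1\sqrt K+\omega K^2|y_i|/u_1$. Therefore
$$\frac{s_i^2}\lambda\le\frac{2p_1u_1}K+2\omega\rho_2^2u_0\le\frac{84}K+6\rho_2^2(h+21)\le\frac{100}K.\qquad∎$$

### A.2 Proof of Theorem 1

Count the output as a last query. Split the queries into $K$ rounds of at most $n_0=\lceil(T+1)/K\rceil$ each, and reveal $v_i$ after round $i$. Choose $\sigma$ so that
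$$\beta:=\frac{800}{K\sigma^2d}=\frac{\rho_2^2}{4n_0},\qquad\text{which means}\qquad\sigma^2=\Theta\Big(\frac T{dK^{1/3}}\Big).$$

Let $\mathcal U$ be the span of all queries, responses and revealed vectors so far. Let $Q$ project onto $\mathcal U^\perp$, and put $\alpha_j=\|(I-Q)v_j\|^2$. Orthogonality gives $\langle Qv_i,v_j\rangle^2\le\alpha_i\alpha_j$ for $j\ne i$. Adding a vector $z$ to $\mathcal U$ increases $\alpha_j$ by $\langle v_j,Qz\rangle^2/\|Qz\|^2$.

Let $\varepsilon_0=C\ln T/d$. With probability at least $3/4$, the following bounds hold in every round $i$ and for every $j\ge i$.

*A query adds at most $\varepsilon_0$ to $\alpha_j$.* The prior and the oracle are equivariant under orthogonal maps. By induction, the law of $(v_j)$ given the history is invariant under orthogonal maps fixing $\mathcal U$ pointwise. Now apply (F1) in $\mathcal U^\perp$.

*The response $g$ to an $i$-typical query adds at most $\varepsilon_0+\beta\langle Qv_i,v_j\rangle^2$.* By Lemma 1, $Qg=s_iQv_i+Qn$. Orthogonally to $\mathcal U$ and all the $v_j$, the response is an isotropic Gaussian in at least $d/2$ dimensions. Gaussian tail bounds give $\|Qg\|^2\ge\sigma^2\lambda d/4$ and $\langle v_j,Qn\rangle^2=O(\sigma^2\lambda\ln T)$. Now use $s_i^2\le100\lambda/K$.

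*Revealing $v_i$ adds at most $\alpha_i\alpha_j/(1-\alpha_i)$ for $j>i$.* This bound is deterministic.

We show by induction over the queries that, during round $i$, we have $\alpha_i\le\rho_2^2/2$ and $\alpha_j\le\rho_1^2/8$ for $j>i$, and every query is $i$-typical.

Before round $j$, the terms proportional to $\alpha_j$ multiply it by at most $e^{2\rho_2^2}$ per round, hence by at most $2$ in total. So $\alpha_j\le4(T+1)\varepsilon_0\le\rho_1^2/8$, because $d\ge T^3$ and $K^2\le T$. During round $i$, the value $\alpha_i$ gains at most $2n_0\varepsilon_0+n_0\beta\le3\rho_2^2/8$.

For a query $x$, the vector $x'=x-\sum_{j<i}y_jv_j$ lies in the updated $\mathcal U$. Thus $y_j^2\le\alpha_j\|x'\|^2$ for $j\ge i$. As $\sum_{j\ge i}\alpha_j\le1/2$, we get $\|x'\|^2\le2R^2$, so $x$ is $i$-typical. This closes the induction.

By Lemma 1 the output has excess risk at least $11$. The initial excess risk lies in $[11,19]$, and $\kappa^{1/6}d\sigma^2/T=\Theta(1)$. ∎

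## B Proof for Section 3.3: Removing the Condition Number

In Appendices B and C, $\Delta$ denotes the bound $2^{-k}\Delta$ of the current stage, so $\theta=\Delta/(100d\ell)$. Write
$$\Phi(w)=f(w)+\tfrac\lambda2\|w-a\|^2,\qquad\pi=\pi_{\lambda,a}\propto e^{-\Phi/\theta}.$$

### B.1 An Exactly Stationary Process

Rescale by $x=w/\sqrt{\eta\theta}$, $p=-v/\sqrt{\eta\theta}$, $U(x)=\Phi(w)/\theta$ and $\gamma=\sqrt{\eta/\theta}\,g$. For the analysis, set the noise to zero outside $\mathcal S$. Then, at every $x$,
$$\mathbb E\gamma=\nabla U,\qquad\mathrm{Cov}(\gamma)\preceq s\nabla^2U,\qquad\nabla^2U\succeq mI,$$
where $s=\frac{\sigma^2}{M\theta}\frac L{L+\lambda}$ and $m=\eta(\mu+\lambda)$. By (3.1), $1/q=200(s+4d)+10/\sqrt m$.

Given $(x,\xi)$, define
$$y(p)=\langle\gamma,p\rangle,\qquad k(p)=(1-y(p))_+,\qquad r(p)=\max\{1,y(p)\}.$$
Note that $r-k=y$. Steps 4 and 5 perform the *kick* $p'=p-\zeta\gamma$, where $\zeta$ has hazard rate $z\mapsto k(p-z\gamma)$. In continuous time, an epoch moves by $\dot x=p$, is kicked at rate $1$, and stops at rate $q$.

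The *ideal epoch* is the same, except that kicks occur at rate $r(p)$ relative to the law of $\xi$. It does not explode. Indeed $k\ge-y$ gives $\|p'\|^2\le\|p\|^2+2E$. So within bounded time the total rate after $j$ kicks is almost surely $O(j)$, and $\sum_j1/j=\infty$.

Below, $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ applied to functions refer to independent $x\sim\pi$, $p\sim N(0,I)$ and $\xi$. For a function $F$ of a kick, put $\mathbb J[F]=\mathbb E[r(p)F]$.

**Lemma 2 (Reversing a kick).** *For $F=F(x,p',\xi)$ such that the first two expressions are integrable,*
$$\mathbb J[F(x,p',\xi)]=\mathbb E[k(p)F(x,p,\xi)],\qquad\mathbb J[\zeta F]=\mathbb J[F/r(p)].$$

*Proof.* Fix $(x,\xi)$ and let $\varphi$ be the standard Gaussian density. With integrals taken along the segment $z\mapsto p-z\gamma$, $0\le z\le\zeta$, we have $\varphi(p')=\varphi(p)e^{\int y}$. So the density of $(p,\zeta)$ under $\mathbb J$ is
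$$\varphi(p)r(p)\cdot k(p')e^{-\int k}=\varphi(p')k(p')\cdot r(p)e^{-\int r}.$$
The map $(p,\zeta)\mapsto(p',\zeta)$ preserves volume. Given $p'$, the last factor is the probability density of $\zeta$ with hazard rate $z\mapsto r(p'+z\gamma)$. This proves the first identity. Under this density, the means of $\zeta$ and $1/r(p)$ both equal the integral of the survival function. This proves the second. ∎

Let $\mathcal K$ be the Markov operator of one ideal epoch, acting on functions of $x$.

**Lemma 3 (One ideal epoch contracts).** *Started from $\pi$, an ideal epoch ends with law $\pi$, and its expected occupation measure is $q^{-1}\pi\otimes N(0,I)$. Moreover, $\|\mathcal Ku\|\le0.81\|u\|$ for every mean-zero $u\in L^2(\pi)$.*

*Proof.* Write $F'=F(x,p')$. The generator is $\mathcal GF=p\cdot\nabla_xF+\mathbb E_{\xi,\zeta}[r(p)(F'-F)]$. Suppose $F$ is absolutely continuous along the lines $t\mapsto(x+tp,p)$, and that $F$ and $p\cdot\nabla_xF$ grow at most polynomially. Integration by parts and Lemma 2 give
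$$\mathbb E[\mathcal GF]=\mathbb E[yF]+\mathbb E[(k-r)F]=0.\tag{B.1}$$

For bounded $u(x,p)$, let $h(x,p)$ be the expected value of $u$ at the end of an ideal epoch started at $(x,p)$. Conditioning on the first event shows that $h$ has the regularity above and that $\mathcal Gh=q(h-u)$. Hence $\mathbb Eh=\mathbb Eu$. This gives the first two claims, since the stopping time is an independent exponential of rate $q$.

Now let $u=u(x)$ be bounded, with mean zero and $\|u\|=1$. Then $\bar h:=\mathbb E_ph$ equals $\mathcal Ku$ and has mean zero. Applying (B.1) to $h^2$ gives
$$\|h\|^2+\frac{\mathbb J[(h'-h)^2]}{2q}=\langle\bar h,u\rangle\le\|\bar h\|.$$
Subtracting $\|\bar h\|^2$ from both sides,
$$\|h-\bar h\|^2+\frac{\mathbb J[(h'-h)^2]}{2q}\le\|\bar h\|-\|\bar h\|^2\le\frac14.\tag{B.2}$$

Take $\phi\in C_c^\infty(\mathbb R^d)$, and put $\Psi=p\cdot\nabla\phi$ and $X=\gamma\cdot\nabla\phi$. Then $\Psi'-\Psi=-\zeta X$. Apply (B.1) to $h\Psi$, and then Lemma 2:
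$$q\langle h-u,\Psi\rangle+\langle h,p^\top\nabla^2\phi\,p\rangle=\mathbb J[h'\zeta X]=\mathbb J[h'X/r]=\mathbb E[hX]+\mathbb J[(h'-h)X/r].$$
Let $\mathcal L\phi=\operatorname{tr}\nabla^2\phi-\nabla U\cdot\nabla\phi$ and $B=p^\top\nabla^2\phi\,p-\operatorname{tr}\nabla^2\phi$. Both $B$ and $\Psi$ have zero mean in $p$, so the last display becomes
$$\langle\bar h,\mathcal L\phi\rangle=-\langle h-\bar h,\,B+q\Psi\rangle+\mathbb J[(h'-h)X/r].\tag{B.3}$$

Normalize $\|\mathcal L\phi\|=1$. Bochner's identity (F2) reads
$$\mathbb E\|\nabla^2\phi\|_F^2+\mathbb E[\nabla\phi^\top\nabla^2U\,\nabla\phi]=1.$$
It gives $\|B\|^2=2\mathbb E\|\nabla^2\phi\|_F^2\le2$ and $\|\Psi\|^2\le1/m$. Since $r\ge1$, it also gives
$$\mathbb J[X^2/r^2]\le\mathbb EX^2\le s\,\mathbb E[\nabla\phi^\top\nabla^2U\,\nabla\phi]+\mathbb E(\operatorname{tr}\nabla^2\phi-\mathcal L\phi)^2\le s+4d.$$
This is where Assumption 2 is used. By Cauchy–Schwarz, (B.2) and (B.3),
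$$\langle\bar h,\mathcal L\phi\rangle\le\frac1{\sqrt2}+\frac q{2\sqrt m}+\sqrt{\frac{q(s+4d)}2}\le\frac1{\sqrt2}+\frac1{20}+\frac1{20}<0.81.$$
The functions $\mathcal L\phi$ are dense among mean-zero functions by (F2), so $\|\bar h\|\le0.81$. Bounded $u$ are dense as well. ∎

### B.2 From the Ideal Process to the Algorithm

**Lemma 4 (One phase).** *Suppose $\min\Phi\le f_*+(A-1)\Delta$.*

1. *$\pi(\Phi>\min\Phi+\Delta/4)\le e^{-\ell}$.*
2. *Started from $\pi$, $J$ actual epochs can be coupled to agree with $J$ ideal epochs, except with probability $2Je^{-\ell}/q$.*
3. *Started from a law $\nu$ with $\|d\nu/d\pi\|^2\le e$, the output of $5\ell$ actual epochs is within $7\sqrt{\ell e^{-\ell}/q}$ of $\pi$ in total variation.*
4. *These $5\ell$ epochs use at most $20\ell/q$ queries, except with probability $e^{-\ell}$.*

*Proof.* (1) By (F4) with $t=1/2$, we have $\pi(U-\min U>2(d+\ell))\le e^{-\ell}$. Also $2(d+\ell)\theta\le\Delta/4$. In particular $\pi(\mathcal S^c)\le e^{-\ell}$.

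(2) Put $A_1=8d\eta(L+\lambda)$ and $A_2=2\eta S^2/(M\theta)$, so that $A_1+A_2=\ell^{-2}$. Smoothness gives $2\|\nabla U\|^2/A_1\le(U-\min U)/(2d)$. So $\mathbb E\exp(2\|\nabla U\|^2/A_1)\le2$ by (F4). Assumption 3 gives $\mathbb E\exp(2\|\gamma-\nabla U\|^2/A_2)\le e$. By convexity of the exponential, $\mathbb E\exp(\ell^2\|\gamma\|^2)\le e$. Therefore
$$\mathbb E(y-1)_+\le e^{-\ell-1}\,\mathbb Ee^{\ell y}=e^{-\ell-1}\,\mathbb Ee^{\ell^2\|\gamma\|^2/2}\le e^{-\ell}.$$
The two processes separate only at a rate-one kick outside $\mathcal S$, or at an extra kick, which has rate $(y-1)_+$. Integrate these rates against the occupation measure of Lemma 3.

(3) By Cauchy–Schwarz and (2), the coupling started from $\nu$ fails with probability at most $\sqrt{10e\ell e^{-\ell}/q}$. The ideal output is within $0.81^{5\ell}\le e^{-\ell}$ of $\pi$ by Lemma 3.

(4) The number $Y$ of queries in an epoch is geometric, with $\mathbb E(1+q/2)^Y=2$. Markov's inequality bounds the probability by $2^{5\ell}(1+q/2)^{-20\ell/q}\le e^{-\ell}$. ∎

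### B.3 Proof of Theorem 2

**Lemma 5 (Cooling).** *Suppose $f(a)-f_*\le\Delta$, and let $D=101d\ell$. If $\lambda=(1+D^{-1/2})\lambda'$, then $\int\pi_{\lambda,a}^2/\pi_{\lambda',a}\le e$.*

*Proof.* Under $\pi_{\lambda,a}$, integration by parts gives $\mathbb E\langle\nabla\Phi(w),w-a\rangle=d\theta$. Convexity gives $\langle\nabla f(w),w-a\rangle\ge f(w)-f(a)\ge-\Delta$. Hence $\lambda\mathbb E\|w-a\|^2\le d\theta+\Delta\le D\theta$.

Let $Z(\lambda)$ be the normalizing constant of $\pi_{\lambda,a}$. By the Poincaré inequality (F3), for every $\lambda>0$,
$$(\ln Z)''(\lambda)=\mathrm{Var}\Big(\frac{\|w-a\|^2}{2\theta}\Big)\le\frac{\mathbb E\|w-a\|^2}{\lambda\theta}\le\frac D{\lambda^2}.$$
The integral in the statement equals $Z(2\lambda-\lambda')Z(\lambda')/Z(\lambda)^2$. Its logarithm is therefore at most $(\lambda-\lambda')^2D/\lambda'^2=1$. ∎

Consider a stage with $f(a)-f_*\le\Delta$. Lemma 4 applies to every phase, since $\min\Phi\le f(a)$.

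Let $\lambda_0=Le^\ell$. Under the initial Gaussian, $\mathbb E\|\nabla f\|^2\le4L\Delta+2L^2d\theta/\lambda_0\le5L\Delta$. By the log-Sobolev inequality (F3), its relative entropy with respect to $\pi_{\lambda_0,a}$ is at most $5L\Delta/(2\lambda_0\theta)=250d\ell e^{-\ell}$.

There are $O(\sqrt d\,\ell^{3/2})$ phases. By Lemmas 4 and 5, each maps the previous Gibbs distribution to the next with the error in Lemma 4(3). These errors add. By (3.1),
$$\frac1q=O\Big(\frac{d\ell\sigma^2}{M\Delta}+d+\ell\sqrt{d\kappa}+\ell^{3/2}S\sqrt{\frac d{M\mu\Delta}}\Big).$$
With our choice of $\ell$, all errors and exceptional probabilities of the stage sum to at most $\delta/N$.

At the end $\lambda\le\mu/4$. Strong convexity puts the minimizer of $f$ within $\sqrt{2\Delta/\mu}$ of $a$, so $\min\Phi\le f_*+\Delta/4$. By Lemma 4(1), the stage ends with $f(w)-f_*\le\Delta/2$.

Each phase costs at most $20\ell/q$ queries. Summing over the phases and over the geometrically decreasing stage bounds proves the theorem. ∎

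## C Proof for Section 3.4: Acceleration of the Variance Term

Fix $\lambda=L\kappa^{-1/3}$, and choose $N$ and $\ell$ as in Theorem 2 with $\delta=1/8$. We show how to halve the bound $\Delta$. Put
$$V=\frac{d\sigma^2}{M\Delta},\qquad H=d+\sqrt{d\kappa}+S\sqrt{\frac d{M\mu\Delta}}.$$
An epoch with regularization weight $\lambda'$ costs $\tilde O(VL/(L+\lambda')+H)$ queries.

Call a probability *negligible* if it is $e^{-\Omega(\ell)}$ times a polynomial in $d,\kappa,N,V,H,\ell$. There will be polynomially many such events. Their total probability is at most $1/8$ when the constant in $\ell$ is large.

**Lemma 6 (Sampling from a low point).** *Given $a$ and a point $w$ with $\Phi(w)\le f_*+O(\Delta)$, one can sample from $\pi_{\lambda,a}$ with negligible error using $\tilde O(\kappa^{1/3}(V+dH))$ queries.*

*Proof.* Start from $\nu_0=N(w,\frac\theta{4L}I)$. Since $\Phi$ is $2L$-smooth,
$$\Phi(w+z)-\min\Phi\le2(\Phi(w)-\min\Phi)+2L\|z\|^2.\tag{C.1}$$
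Together with $\lambda$-strong convexity, this gives
$$\frac{d\nu_0}{d\pi}\le(4L/\lambda)^{d/2}e^{2(\Phi(w)-\min\Phi)/\theta}=e^{O(\Delta/\theta)}.$$

Let $\Lambda=CL\Delta/\theta$ and run the proximal sampler. Each step draws $a'\sim N(w,\frac\theta\Lambda I)$, and then draws a new $w$ from
$$\pi'\propto\exp\big(-(\Phi+\tfrac\Lambda2\|\cdot-a'\|^2)/\theta\big).$$
By (F5), $O(\ell\Lambda/\lambda)$ steps give negligible error.

The sampler preserves $\pi$, so the density bound holds at every step. By (F4) and (C.1), every $w$ and $a'$ then has $\Phi\le f_*+O(\Delta)$, except with negligible probability. In particular $\|\nabla\Phi(a')\|^2=O(L\Delta)$.

It remains to draw from $\pi'$. For $\nu=N(a',\frac\theta\Lambda I)$, convexity and smoothness give
$$\int\frac{\nu^2}{\pi'}=\mathbb E_\nu e^{\Phi/\theta}\cdot\mathbb E_\nu e^{-\Phi/\theta}\le\exp\Big(\frac{\|\nabla\Phi(a')\|^2}{\theta\Lambda}\Big)\Big(1-\frac{2L}\Lambda\Big)^{-d/2}\le e.$$
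Completing the square, $\pi'$ is a Gibbs distribution with regularization weight $\lambda+\Lambda$. The minimum of its potential is at most $\Phi(a')$. So Lemma 4 applies when $A$ is large enough, and one step costs $\tilde O(VL/\Lambda+H)$. Multiply by the number of steps. ∎

**Proof of Theorem 4.** Define the smoothed objective
$$F(a)=-\theta\ln\mathbb E_{Z\sim N(0,I)}\exp\big(-f(a+\sqrt{\theta/\lambda}\,Z)/\theta\big).$$
Differentiation gives $\nabla F(a)=\lambda(a-\mathbb E_\pi w)$ and $\nabla^2F=\lambda I-\lambda^2\mathrm{Cov}_\pi(w)/\theta$. By (F3), $F$ is $\lambda$-smooth and $\mu'$-strongly convex with $\mu'=\mu/2$. Comparing $\Phi$ with quadratics gives
$$0\le F(a)-\min\Phi\le\tfrac{d\theta}2\ln(1+L/\lambda)\le\Delta/100.$$
In particular $f_*\le\min F\le f_*+\Delta/100$ and $F\le f+\Delta/100$.

*Gradient estimates.* To estimate $\nabla F(a)$, apply Lemma 6, run $J$ more epochs, and average their endpoints. Up to negligible error, and given the past, these endpoints form a stationary ideal chain. The estimation error $\mathsf e$ therefore has conditional mean zero. By Lemma 3 and (F3),
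$$\mathbb E\|\mathsf e\|^2/\lambda\le10d\theta/J\le\Delta/J.$$

*Nesterov's method.* Put $\alpha=\sqrt{\mu'/\lambda}$. Start with $x=z$ equal to the input of the stage, and iterate
$$a=\frac{x+\alpha z}{1+\alpha},\quad g=\nabla F(a)+\mathsf e,\quad x^+=a-\frac g\lambda,\quad z^+=(1-\alpha)z+\alpha a-\frac{\alpha g}{\mu'}.$$
Let $\mathcal V=F(x)-\min F+\frac{\mu'}2\|z-\arg\min F\|^2$. Initially $\mathcal V\le2.02\Delta$. For $\mathsf e=0$, the standard estimate is $\mathcal V^+\le(1-\alpha)\mathcal V$ (Nesterov, 2003). Expanding around the noiseless update and using smoothness,
$$\mathcal V^+\le(1-\alpha)\mathcal V+\langle b,\mathsf e\rangle+\|\mathsf e\|^2/\lambda,$$
where $b$ is determined by the past and $\|b\|^2\le8\mathcal V/\lambda$.

Take $K=\lceil4/\alpha\rceil=O(\kappa^{1/3})$ steps with $J=\lceil CNK\rceil$. Apply the inequalities of Doob and Markov to the process stopped when $\mathcal V>3\Delta$. Except with probability $1/(8N)$, all partial sums of the last two terms are at most $\Delta/100$ in absolute value. Summation by parts then gives $\mathcal V\le3\Delta$ throughout and $\mathcal V\le\Delta/10$ at the end.

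*Checking the hypothesis of Lemma 6.* On this event, $\lambda\|a-x\|^2\le\mu'\|z-x\|^2=O(\Delta)$. Hence $F(a)-f_*=O(\Delta)$ and $\lambda\|x^+-a\|^2=O(\Delta)$. Consecutive anchors are thus within $O(\sqrt{\Delta/\lambda})$ of each other. By Lemma 4(1), the last sample at one anchor satisfies the hypothesis at the next, with an absolute constant. At the first anchor, use the anchor itself.

Finally, output a sample from $\pi_{\lambda,x}$. By Lemma 4(1) it satisfies $f(w)\le F(x)+\Delta/4\le f_*+\Delta/2$. The stage costs
$$K\cdot\tilde O\big(\kappa^{1/3}(V+dH)+J(V+H)\big)=\tilde O\big(\kappa^{2/3}(V+dH)\big)$$
queries. Summing over the $N$ stages proves the theorem. ∎

## D Proof for Section 3.5: Limits on Further Improvement

### D.1 The Instance

By scaling, take $M=1$, $\Delta=2$, $\mu=1/(\kappa-1)$ and $L=1+\mu$. Let $b=\lceil3\log_2\Gamma_0\rceil$, and let $K$ be the largest multiple of $2b$ below $c\Gamma_0$. Then $\mu\le1/(64K^2)$. Put $r=K^{-3/2}/128$.

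Fix $b$ mutually orthogonal subspaces of dimension $\lfloor d/b\rfloor$. For $j=1,\dots,K$, draw $v_j$ uniformly among the unit vectors of subspace number $j\bmod b$ that are orthogonal to the earlier vectors. Each draw is from the unit sphere of a space of dimension at least $d'=d/(2b)$. Given the earlier vectors, each block of $b$ consecutive vectors has independent members.

Let $P_j$ project onto the orthogonal complement of $v_1,\dots,v_j$. Define linear functions of $x$ by $y_j=\langle v_j,x\rangle$, $y_{K+1}=0$, $s_0=y_1/\sqrt2$, and
$$D_j=y_j-y_{j+1},\qquad s_j=\tfrac12(y_j+y_{j+1})\qquad(1\le j\le K).$$
Put $\mathcal Q(x)=\|P_Kx\|^2+\frac14\sum_jD_j^2$. Then $\|x\|^2=\mathcal Q(x)+\sum_{j=0}^Ks_j^2$. Let $\chi(s)=s^2/2-\psi_r(s)$, which vanishes on $[-r,r]$. Define
$$f(x)=\frac{\mathcal Q(x)}2-\frac{y_1}{\sqrt K}+\sum_{j=0}^K\psi_r(s_j)+\frac\mu2\|x\|^2=\frac L2\|x\|^2-\frac{y_1}{\sqrt K}-\sum_{j=0}^K\chi(s_j).\tag{D.1}$$
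Its Hessian lies between $\mu I$ and $LI$.

Since $y_1=\sum_jD_j$, we have $f\ge-2$ and $f\ge\mathcal Q/4-4$. The point with $P_Kx=0$ and all $D_j=4/\sqrt K$ shows that
$$f_*\le-2+16rK^{3/2}+8\mu K^2\le-7/4.$$
Thus $f(0)-f_*\le\Delta$, and $\mathcal Q\le8A+16$ on $\mathcal S$. Using $y_1=\sum_{i<j}D_i+D_j/2+s_j$ instead, we obtain
$$|s_j|\le r\text{ for some }1\le j\le K/2\quad\Longrightarrow\quad f(x)\ge-1-r>f_*+\Delta/4.\tag{D.2}$$

Call the indices $b-1,2b-1,\dots,K-1$ *checkpoints*. Let $m(x)$ be one plus the largest checkpoint $j$ with $|s_j|>r$, or $0$ if there is none. Put $\Pi_0=I$, $\Pi_K=P_K$, and $\Pi_m=P_{m-1}$ for $0<m<K$.

**Lemma 7 (Curvature beyond the last active checkpoint).** *Let $R_0=2(b+1)\sqrt{8A+17}$. Then $\nabla^2f(x)\succeq\Pi_{m(x)}/(4(b+1)^2)$ for all $x$, and $\|\Pi_{m(x)}x\|\le R_0$ for $x\in\mathcal S$.*

*Proof.* For a checkpoint $j$ and $j-b+1\le i\le j+1$, we have $y_i=s_j\pm D_j/2+\sum_{i\le l<j}D_l$. This sum has at most $b+1$ terms. Apply Cauchy–Schwarz and sum over $i$. For every $z$ and every multiple $m\le K$ of $b$, this gives
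$$\|\Pi_mz\|^2\le4(b+1)^2\Big(\mathcal Q(z)+\sum_{\text{checkpoints }j>m}s_j(z)^2\Big).$$
For $m=m(x)$, these checkpoints have $\psi_r''(s_j(x))=1$. So the expression in parentheses is at most $z^\top\nabla^2f(x)z$. For $z=x\in\mathcal S$, it is at most $8A+16+Kr^2$. ∎

Call $x$ *near* if $\|\Pi_{m(x)}x\|\le R_0$, and *far* otherwise. At near points the noise is $N(0,\varsigma^2\Pi_{m(x)})$, where $\varsigma^2=\sigma^2/(4(b+1)^2)$. At far points it is $N(0,(100T)^2(1+\|x\|)^2I)$. By Lemma 7, Assumptions 1–3 hold.

Since $\|\nabla f(x)\|\le2(1+\|x\|)$, we may replace all responses at far points by pure noise. This changes the law of the run by at most $1/50$ in total variation.

### D.2 Proof of Theorem 5

Count the output as a last query. Split the queries into $K/(2b)$ rounds of at most $n_0=\lfloor cd\sigma^2/b^5\rfloor$ each. The bound on $T$ makes this possible. Index the rounds by $m=0,b,\dots,K/2-b$.

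Put $\rho_*=r/(2R_0)$ and $\rho_i=\max\{2^{-i-1},\rho_*\}$. Then $\rho_i=\rho_*$ for $i\ge b-1$, and $\sum_{i\le K}\rho_i^2\le1/2$. A query $x$ in round $m$ is *admissible* if
$$|y_{m+i}|\le\rho_i\|P_mx\|\qquad\text{for all }i\ge1.\tag{D.3}$$

In round $m$, define a *truncated oracle* by two changes. It computes $m(x)$ from the checkpoints below $m$ only. It also omits the terms $\chi(s_j)$ with $j\ge m+b-1$ from the last expression in (D.1). Its mean depends only on $v_1,\dots,v_{m+b-1}$. Its covariance and its near/far decision depend only on $v_1,\dots,v_m$.

The two oracles agree at admissible queries.

- If $\|P_mx\|\le2R_0$, then $|s_j|\le r$ for all $j\ge m+b-1$, so neither change has any effect.
- If $\|P_mx\|>2R_0$, then $\|P_Kx\|\ge\|P_mx\|/\sqrt2>R_0$, so both oracles treat $x$ as far.

An admissible output has excess risk above $\Delta/4$. This follows from (D.2) in the first case, and from $x\notin\mathcal S$ in the second. It remains to show that, with the truncated oracle, all queries are admissible with probability at least $9/10$.

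Let $\mathcal B_{m,i}$ be the event that the first inadmissible query is in round $m$ and violates (D.3) at $i$. Write $j=m+i$.

*Case $i>b$.* No response so far has used $v_j$ or any later vector. By (F1), $\Pr(\mathcal B_{m,i})\le2n_0e^{-d'\rho_*^2/2}$.

*Case $i\le b$.* Consider the alternative run in which $v_j$ is replaced by $0$ in the oracle of round $m$. In that run, the queries are independent of $v_j$ given the other vectors up to $v_{m+b}$. So $\mathcal B_{m,i}$ has probability at most $2n_0e^{-d'\rho_i^2/2}$ there.

The two runs have the same covariance at each query, and the same mean at far queries. At a near query their means differ by a vector in the span of $v_{j-1},v_j,v_{j+1}$, which lies in the range of the covariance. If the query is also admissible, this vector has norm
$$O\big(|y_{j-1}|+|y_j|+|y_{j+1}|+\mathbf 1_{j=1}\big)=O(R_0\rho_i).$$
Here we set $v_0=0$, and we used $|y_m|\le R_0$, $\|P_mx\|\le R_0$, $\rho_1=1/4$ and $\rho_{i-1}\le2\rho_i$.

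The likelihood ratio of the two runs, stopped at the first inadmissible query or at the end of the round, thus has second moment at most
$$\exp\big(O(n_0R_0^2\rho_i^2/\varsigma^2)\big)\le e^{d'\rho_i^2/4}$$
under the alternative. The inequality holds by the choice of $n_0$. Cauchy–Schwarz gives $\Pr(\mathcal B_{m,i})\le\sqrt{2n_0}\,e^{-d'\rho_*^2/8}$.

Finally, $d'\rho_*^2=\Omega(d/(K^3b^3))$. This exceeds any fixed multiple of $\ell$ when the constant defining $K$ is small enough. Since $n_0,K\le2e^\ell$, a union bound over $(m,i)$ completes the proof. ∎

## E Preliminary: Useful Lemmas

In (F2)–(F5), $\pi\propto e^{-U}$ is a probability density on $\mathbb R^d$, where $U\in C^2$ and $\nabla^2U\succeq mI$ for some $m>0$.

**(F1) Spherical caps.** If $v$ is uniform on the unit sphere of $\mathbb R^k$, then $\Pr(|\langle v,x\rangle|>\rho\|x\|)\le2e^{-k\rho^2/2}$.

**(F2) Bochner's identity** (see Cordero-Erausquin et al., 2004). Let $\mathcal L\phi=\operatorname{tr}\nabla^2\phi-\nabla U\cdot\nabla\phi$. For $\phi\in C_c^\infty$,
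$$\mathbb E_\pi(\mathcal L\phi)^2=\mathbb E_\pi\|\nabla^2\phi\|_F^2+\mathbb E_\pi[\nabla\phi^\top\nabla^2U\,\nabla\phi].$$
The set $\mathcal L(C_c^\infty)$ is dense in the mean-zero subspace of $L^2(\pi)$.

**(F3) Poincaré and log-Sobolev inequalities** (see Bakry et al., 2014).
$$\mathrm{Var}_\pi(u)\le\frac1m\mathbb E_\pi\|\nabla u\|^2,\qquad\mathrm{KL}(\nu\|\pi)\le\frac1{2m}\mathbb E_\nu\Big\|\nabla\ln\frac{d\nu}{d\pi}\Big\|^2.$$

**(F4) Energy of a Gibbs sample.** For $0\le t<1$, $\mathbb E_\pi e^{t(U-\min U)}\le(1-t)^{-d}$. To see this, assume $\min U=U(0)=0$, use $U((1-t)x)\le(1-t)U(x)$, and change variables.

**(F5) Proximal sampler** (Chen et al., 2022). Draw $a'\sim N(w,hI)$, and then draw $w'$ with density proportional to $\exp(-U(w')-\|w'-a'\|^2/(2h))$. This step preserves $\pi$ and multiplies $\mathrm{KL}(\cdot\|\pi)$ by at most $(1+mh)^{-2}$.

**(F6) A smoothed Huber function.** Define $\psi_\rho$ by $\psi_\rho(0)=\psi_\rho'(0)=0$ and $\psi_\rho''(s)=\min\{1,(2-|s|/\rho)_+\}$. It is even, convex, $C^2$ and nondecreasing in $\rho$. It equals $s^2/2$ on $[-\rho,\rho]$. Integration gives
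$$0\le\psi_\rho(s)\le2\rho|s|,\qquad|\psi_\rho'(s)|\le2\rho,\qquad|s-\psi_\rho'(s)|\le|s|,\qquad0\le s\psi_\rho'(s)-\psi_\rho(s)\le2\rho^2.$$
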